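# Approximate minimum cost arborescences from nearest neighbor lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a complete directed graph on n vertices whose edge costs satisfy the triangle inequality, need not be symmetric, and are expensive to compute. Each vertex has a list of its incoming edges in order of cost, which can be read from the front. We show that an arborescence within a factor 1 + ε of the minimum cost can be found, with high probability, from an expected n(log n/ε)^{O(1)} list entries and cost evaluations. If the lists are sorted only up to a factor γ, we obtain the factor (1 + ε)γ from n(γ log n/ε)^{O(1)} such queries, and no constant factor below γ is possible with o(n²) queries. The motivation is delta compression of a collection of files. Earlier work on nearest neighbor subgraphs approximates the number of bits saved. For delta costs that obey the triangle inequality, our result approximates the size of the compressed collection itself.

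## 1. Introduction

An arborescence of a directed graph with root r is a set of edges that contains one edge entering each vertex other than r, and a path from r to every vertex. Equivalently, it is a branching whose only root is r. Bagchi, Bhargava and Suel [2] showed that the k heaviest edges entering each vertex contain a branching with at least k/(k + 1) of the maximum weight. Hence, if the order of the edges at each vertex is easy to obtain, very few weights have to be computed. We prove a counterpart for minimization:

*Suppose that the costs satisfy the directed triangle inequality and that the edges entering each vertex can be listed from the cheapest upwards. Then an expected n(log n/ε)^{O(1)} list entries and cost evaluations suffice to find, with high probability, an arborescence T with*

$$c(T)\le(1+\varepsilon)\,\mathrm{OPT}.$$

Neither symmetry nor any bound on dimension is assumed. Without the triangle inequality, or without the lists, a constant factor already requires Ω(n²) queries. In contrast with maximization, it is also necessary to use edges that have not been read from the lists. Prefixes of the lists of total length o(n²) need not contain any solution within a constant factor below 2.

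The exponent in our bound is large, and we have not tried to reduce it.

### 1.1. An application to delta compression

A collection of similar files can be stored by encoding each file as a difference, or delta, from another one. Let r be the empty file, and let c(u,v) be the size of the delta that produces v from u. The decodable schemes are exactly the arborescences, and the size of a scheme is its cost. This model has been used for web graphs [1], file collections [15], genomes [4] and collections of graphs [10]. Its bottleneck is that each of the roughly n² costs requires a run of the compressor. The usual remedy is to ask a similarity index for promising references.

The theorem of [2] justifies this remedy when a scheme is measured by its savings. However, delta compression is most useful when nearly everything can be saved, and then savings say little about size. Suppose that the files are long, come in groups of k + 1 identical copies, and differ between groups by a single edit. The k best references of each file lie in its own group, so a scheme restricted to them stores one full file per group. It achieves about k/(k + 1) of the best savings, yet it is about n/(k + 1) times too large.

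Our theorem gives a guarantee on the size whenever deltas can be composed, that is, c(u,w) ≤ c(u,v) + c(v,w). This holds for the cheapest edit script over any fixed set of priced operations, including block operations. It also holds for the total size of the chunks of v that are missing from u. A particular heuristic compressor need not satisfy it. Asymmetry is inherent in the application, since removing material is cheaper than supplying it.

A second issue raised in [2] is that similarity measures model the compressor only roughly. We show that if the index orders costs correctly up to a factor γ, then this factor is lost only once, and that the loss cannot be avoided.

The closest earlier results on minimization concern symmetric metrics. With cost evaluations alone, the weight of a minimum spanning tree can be estimated in nearly linear time [5], but finding an approximate tree takes Ω(n²) evaluations [12]. Veldt et al. [17,18] complete a given forest with few components, such as one obtained from nearest neighbors, to within a constant factor of the best completion. Ghassemi, Seddighin and Seddighin [9] obtain a factor O(log* n) from the complete rankings and O(n) comparisons. Approximate spanning trees can also be computed from nearest neighbor structures for changing subsets of the points [11], whereas our lists are fixed. To our knowledge, no subquadratic approximation algorithm was known for asymmetric costs in the present model.

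## 2. Minimum cost arborescences

Let V be a set of n ≥ 2 vertices containing the root r. Every ordered pair has a cost c(u,v) ≥ 0, with c(v,v) = 0 and

$$c(u,w)\le c(u,v)+c(v,w).$$

The cost of a walk or an edge set is the sum of its edge costs, and OPT is the minimum cost of an arborescence. When a walk is used as a set, we mean its set of vertices.

Each vertex v has a *list* of the other vertices. For γ ≥ 1, the lists are *γ-sorted* if c(u,v) ≤ γc(u′,v) whenever u precedes u′ in the list of v. They are *sorted* if γ = 1. A *query* either reads the next entry of a list or evaluates one cost. An edge is *known* once its cost has been evaluated. Whenever our algorithms read u in the list of v, they also evaluate c(u,v).

The following theorem is the case γ = 1 of Theorem 2.3, which we prove below.

**Theorem 2.1.** *Let the costs satisfy the triangle inequality, let the lists be sorted, and let 0 < ε ≤ 1. There is a randomized algorithm that returns an arborescence of cost at most (1 + ε)OPT with probability at least 1 − 1/n. Its expected running time and number of queries are n(log n/ε)^{O(1)}.*

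### 2.1. Tightness of the assumptions

**Proposition 2.2.** *Fix ε > 0 and γ > 1. No algorithm with o(n²) expected queries achieves any of the following with probability at least 1/2 on every input:*

1. *a finite factor for sorted lists, if the triangle inequality is dropped;*
2. *the factor γ − ε for γ-sorted lists;*
3. *the factor 2 − ε for sorted lists, if its output uses only edges read from the lists.*

**Proof.** By Markov's inequality we may assume a fixed budget of o(n²) queries, at a loss of o(1) in the success probability. In parts 1 and 2 we use a random input and may fix the random choices of the algorithm.

(1) Split V into two halves, with r in the first. Edges within a half cost 0. Edges between the halves cost 1, except that one uniformly random edge from the first half to the second costs 0. Then OPT = 0, and the algorithm must output the special edge. Every list begins with its own half, in a fixed order.

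Consider a run with t queries on the input that has no special edge. At most t + n edges are evaluated or output. At most 2t/n lists are read beyond their own half, and they account for at most t further edges between the halves. Unless the special edge is among these 2t + n edges, the run is unchanged and fails.

(2) Take r, together with N centers and tN members, where t is a large constant. Each member picks a center independently and uniformly. The edge to a member from its center costs 1, and all other edges cost γ. The triangle inequality holds, any fixed lists are γ-sorted, and OPT = (γ + t)N.

We may assume that the algorithm evaluates the edges that it outputs. Suppose that it makes Q evaluations of edges entering a given member. Each of the first N/2 discovers the center with conditional probability at most 2/N, and Pr[Q > N/2] ≤ 2E[Q]/N. So the center is found with probability at most 4E[Q]/N. Thus only o(n) members receive an edge of cost 1, with probability 1 − o(1). The factor is then at least γ(1 + t)/(γ + t) − o(1), which exceeds γ − ε for large t.

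(3) Take a directed path r = v₀, v₁, …, v_N with edges of cost 1. Let D consist of v_N and N − 1 new vertices, with cost 0 between any two of them. Add edges of cost 1 − σ from D to each v_j with j < N, and let c be the shortest path distance. Then OPT ≤ N.

For 0 < j < N, the list of v_j begins with D. If at most σN² entries are read, then at most σN of these vertices see a vertex outside D. In any arborescence made of edges that were read, the path from r until it first meets D costs at least N and passes only through such vertices. At least (1 − σ)N − 1 other vertices cost at least 1 − σ each. The factor is at least 2 − 2σ − o(1), and σ > 0 is arbitrary. □

The lists in part 2 carry no information, so this example also shows that no constant factor is possible without lists. It is a variant of the argument of [12].

### 2.2. Approximately sorted lists

**Theorem 2.3.** *Let the costs satisfy the triangle inequality, let the lists be γ-sorted for a given γ, and let 0 < ε ≤ 1. There is a randomized algorithm that returns an arborescence of cost at most (1 + ε)γ OPT with probability at least 1 − 1/n. Its expected running time and number of queries are n(γ log n/ε)^{O(1)}.*

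The algorithm evaluates a sparse set of edges and then solves the problem exactly on that set. A minimum cost arborescence in a graph with edge set E can be found in time O(|E| + n log n) [8].

To choose the edges, we compute a crude solution and use it to assign a mass to every vertex (Section 2.3). We then show that the paths needed by an optimal solution can be built one vertex at a time, and that refusing a proposed vertex costs at most twice its mass (Section 2.4). Next we construct, on any set of small mass, a sparse graph that forces us to refuse very little mass (Section 2.5). Finally, the lists of randomly sampled vertices tell us on which sets to use this construction (Section 2.6).

### 2.3. A first approximation

The next lemma combines the exchange argument of [2] with the use of one representative per component, as in [7].

**Lemma 2.4.** *For every integer q ≥ 1, an arborescence of cost at most qγ OPT can be found deterministically by reading O(qn^{1+1/q}) list entries and evaluating only the edges read.*

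**Proof.** We maintain a branching in which r is a root, starting with no edges. Let t = n^{1/q}. In phase i = 1, …, q, every root v ≠ r reads its first s = min(n − 1, ⌈tⁱ⌉) entries. We will add edges of total cost at most γ OPT so that every remaining root other than r has all these entries in its own tree. At most n/tⁱ such roots remain, and none remains after phase q. Each phase therefore reads at most 2nt entries.

Let Q be the set of roots at the start of a phase. For Q ⊆ V′ ⊆ V, let G(V′) be the graph obtained by keeping only the edges with heads in V′, and contracting each vertex outside V′ into the root of its tree. We claim that G(V′) has an arborescence of cost at most OPT.

This is clear for V′ = V. Suppose that we have such an arborescence for V′ and wish to remove x ∈ V′ ∖ Q. Let z ∈ Q be the root of the tree containing x. If z is a descendant of x in the arborescence, let (u,x) and (x,x′) be the edges at x on the path to z. Replace (x,x′) by (u,x′), which increases the cost by at most c(u,x). In either case z is now not a descendant of x. We can therefore delete the edge entering x and contract x into z. The total cost has not increased, which proves the claim.

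For v ∈ Q ∖ {r}, let d_v be the largest cost among its s entries. Keep the edges of G(Q) that were read, and add a dummy edge (r,v) of cost d_v for every such v. An unread edge entering v costs at least d_v/γ. By the claim, this graph has an arborescence of cost at most γ OPT.

Compute a minimum one and add its real edges to the branching. Then go through the roots v that used a dummy edge. If v has read an entry u outside its current tree, add (u,v), which costs at most d_v. □

With q = 2 and sorted lists, the lemma attains the factor 2 of Proposition 2.2(3) with O(n^{3/2}) entries.

We apply it with q = J, where J = ⌈log₂ n⌉, and call the result T₀. If c(T₀) = 0 we are done. Otherwise let p(v) be the parent of v in T₀, and define the *mass* of a vertex by

$$m(v)=c(p(v),v)+c(T_0)/n\quad(v\ne r),\qquad m(r)=c(T_0)/n .$$

The mass of a set is the sum of the masses of its vertices. With M = m(V), we have

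$$M\le 2\gamma J\cdot\mathrm{OPT},\qquad m(v)\ge M/(2n)\ \text{ for all } v. \tag{1}$$

From now on λ = C₀ ln n, where C₀ is a sufficiently large constant.

### 2.4. Building a path backwards

The objects in this section are used only in the analysis.

Edmonds' contraction procedure [6], run without a distinguished root, gives a laminar family 𝓛 that contains V and all singletons, and numbers y_S ≥ 0 for S ∈ 𝓛. They have two properties.

- Every edge costs at least the sum of y_S over the sets S that it enters. An edge is *tight* if equality holds.
- The children in 𝓛 of each non-singleton set are arranged in a cycle, with a chosen tight edge from each child to the next.

Indeed, start with the singletons and y = 0. While there are several maximal sets, raise y_S for each of them until an entering edge is tight. These edges contain a cycle on the maximal sets, and we add the union of the sets on that cycle to the family.

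The first property shows that every walk W with first vertex a satisfies

$$c(W)\ \ge\ \sum\{y_S:\ S\cap W\ne\emptyset,\ a\notin S\}. \tag{2}$$

For R ⊆ V, let F(R) be the sum of y_S over the sets disjoint from R. An arborescence enters every set that misses r, so F({r}) ≤ OPT.

We define a *canonical path* P(a,z) recursively. It is a single vertex if a = z. Otherwise take the smallest set of 𝓛 containing a and z, and follow its cycle from the child containing a to the child containing z, using canonical paths inside the children. By induction, this path stays in that smallest set, uses only tight edges, enters no set twice, and never enters a set containing a. Hence it satisfies (2) with equality. Let U(a,z) be the union of the sets that it enters.

**Lemma 2.5.** *For every nonempty R ⊆ V and every vertex z, there is a ∈ R with U(a,z) ∩ R = ∅.*

**Proof.** Let S be the smallest set of 𝓛 that contains z and meets R. We find such a vertex a in S by induction on |S|. If z ∈ R, take a = z. Otherwise the child of S containing z misses R. Go backwards around the cycle to the first child S′ that meets R, and let t be the tail of the cycle edge leaving S′. Induction gives a ∈ S′ ∩ R with U(a,t) ∩ R = ∅. After t, the path P(a,z) enters only sets contained in children that miss R. □

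Now fix a ≠ z such that U = U(a,z) misses r. Note that a ∉ U and z ∈ U. For Q ⊆ V put

$$g(Q)=\sum\{y_S:\ S\subseteq U,\ S\cap Q\neq\emptyset\}.$$

This function is monotone and subadditive, and c(P(a,z)) = g(P(a,z)). Each set S ⊆ U is entered by an edge of T₀ with head in U. Therefore

$$g(U)\le m(U). \tag{3}$$

**Lemma 2.6.** *There is a deterministic procedure that grows a path W backwards, starting from W = (z). It offers distinct vertices of U ∖ {z} one at a time, and finally offers a. We may accept an offered vertex of U, which puts it at the front of W, or reject it.*

*Let v be the first vertex of W, let Δ be the mass rejected so far, and let A consist of z and all vertices accepted or rejected so far. Whatever our decisions are:*

*(a) whenever x is offered, c(x,v) + c(W) ≤ g(W) + 2Δ;*

*(b) initially, and just after each acceptance, g(A) ≤ g(W) + Δ.*

*In particular, c(W) ≤ 3m(U) at all times.*

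**Proof.** The procedure works in rounds. It keeps a path Π from a to v with internal vertices in U, initially P(a,z). Between rounds it maintains

$$c(\Pi)+c(W)\le g(A\cup\Pi)+\Delta, \tag{4}$$

$$g(A)\le g(W)+\Delta. \tag{5}$$

Both hold initially. In the description of a round, A and Δ denote their values at its start.

First we shortcut all internal vertices of Π that belong to A. This preserves (4). If Π is now the edge (a,v), we offer a and finish. In that case (a) follows from (4) and (5), since a ∉ U.

Otherwise let u be the last internal vertex of Π. Let S be the maximal set of 𝓛 with u ∈ S ⊆ U ∖ A, and let e be the first vertex of Π in S. Put x₀ = u and x_{j+1} = p(x_j). We offer x₀, x₁, … in turn, until one is accepted or the sequence leaves S. A vertex outside S is not offered. The round ends because r ∉ S.

Suppose that x_i is offered. The rejected mass is now Δ′ = Δ + Σ_{j<i} m(x_j). Let Π₀ be the part of Π from a to e, let Π₁ be the part from e to u, and let Π′ be Π₀ followed by P(e,x_i). Then

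$$
\begin{aligned}
c(\Pi_1)&\ge g(A\cup\Pi)-g(A\cup\Pi_0),\\
c(P(e,x_i))&\le g(A\cup\Pi')-g(A\cup\Pi_0),\\
c(x_i,v)&\le c(u,v)+\Delta'-\Delta .
\end{aligned}
$$

The first line follows from (2). The second holds because P(e,x_i) enters only subsets of S ∖ {e}, and these miss A ∪ Π₀. The third is the triangle inequality along T₀. Combining them with (4) gives

$$c(\Pi')+c(x_i,v)+c(W)\le g(A\cup\Pi')+\Delta'. \tag{6}$$

By (2), c(Π′) ≥ g(Π′). Hence c(x_i,v) + c(W) ≤ g(A) + Δ′, and (5) gives (a).

It remains to restore the invariants when the round ends.

*Case 1: x_i is accepted.* Replace Π by Π′. Then (6) implies (4). Consider a set that newly contributes to g(A). If it contains x_i, it also newly contributes to g(W). Otherwise it is entered by the path x_i, …, x₀, whose cost is at most Δ′ − Δ. So (5) follows from (2).

*Case 2: x₀, …, x_{i−1} are rejected and x_i ∉ S.* Keep Π. Then (4) persists by monotonicity. A set that newly contributes to g(A) meets S and lies in U ∖ A. By laminarity and the maximality of S, it is contained in S. It is therefore entered by the path x_i, …, x₀, and (5) follows as before.

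Each round enlarges A, so the procedure terminates. Statement (b) is (5), and the bound on c(W) follows from (a) and (3). □

### 2.5. A sparse graph on a set of small mass

We would like to accept a vertex only if its edge to the front of W is known. The next lemma makes this possible, except inside certain sets of small diameter. It does not use the lists.

The decomposition in its proof uses ball growing [14] and the distinction between light and heavy balls from directed low-diameter decompositions [3]. The edges are sampled in the manner of Kleinberg's hierarchical model [13].

**Lemma 2.7.** *Let X₀ ⊆ V have mass at most μ, and let 0 < η ≤ 1. In expected time |X₀|(λ/η)^{O(1)}, including cost evaluations, we can construct disjoint subsets of X₀, called cores, and an acceptance rule with the following properties.*

*(a) There is a known walk of cost at most 6η m(C) from any vertex of a core C to any other.*

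*(b) Suppose that distinct vertices of X₀ are offered one at a time. The rule accepts the first. If it later accepts x, and v was the previous accepted vertex, then either (x,v) is known or x and v lie in one core.*

*(c) Suppose that the offers depend on the construction only through the earlier answers, and that the accepted vertices, in reverse order, always form a path of cost at most 3μ. Then the rejected mass is O(ηλμ) with probability at least 1 − n^{−10}.*

**Proof.** Put ω = η²/λ, β = ηω/λ and K = ⌈λ/β²⌉. For a set X, write

$$w_X=\omega\, m(X),\qquad \tau_X=\beta\, m(X),\qquad \delta_X=\tau_X/K .$$

*The decomposition.* We build a tree of nonempty sets, called *buckets*, with root X₀. Cores are leaves. To split a bucket X that is not a core, set Y = X and repeat the following step K times, or until Y is empty.

Pick x ∈ Y with probability proportional to its mass, and evaluate all edges between x and Y in both directions. Let I_j = {u ∈ Y : c(u,x) ≤ jw_X}. Take the least j ≥ 1 with m(I_{j+1}) ≤ (1 + η)m(I_j), and put I = I_j and I⁺ = I_{j+1}. By (1), j ≤ λ/η, so I has radius at most ηm(X). Define O and O⁺ in the same way from the costs c(x,u). Then proceed as follows.

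- If m(I) ≤ 2m(X)/3, make I a child of X and remove I⁺ from Y.
- Otherwise, if m(O) ≤ 2m(X)/3, make O a child of X and remove O⁺ from Y.
- Otherwise, make I ∖ O⁺, I ∩ O and Y ∖ I⁺ children of X, declare I ∩ O a core, and set Y = ∅.

A core has mass greater than m(X)/3, and its vertices are joined through x at cost at most 2ηm(X). This proves (a). Every other child has mass at most 2m(X)/3, so the tree has at most λ levels by (1).

The *residue* of X consists of its vertices that lie in no child. These are the vertices of the final set Y and vertices of the shells I⁺ ∖ I and O⁺ ∖ O. The shell vertices in the residue have total mass at most 2ηm(X).

The children of X can be ordered so that

$$c(u,v)>w_X\quad\text{whenever } u \text{ lies in a later child than } v. \tag{7}$$

To do so, place a child I before all children made after it, and a child O after all children made after it. Keep the three children of the last case in the order given. Then (7) follows from the triangle inequality, since the shells have width w_X.

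Call v ∈ Y *thick* if both of the balls {u ∈ Y : c(u,v) ≤ w_X} and {u ∈ Y : c(v,u) ≤ w_X} have mass greater than τ_X. The set of thick vertices shrinks with Y. While its mass exceeds τ_X, each step picks a thick vertex with probability at least β, and then removes mass greater than τ_X. Such a removal can occur fewer than 1/β times. By a Chernoff bound, the thick vertices of the final Y have mass at most τ_X, except with probability e^{−λ/8}.

*The rule.* Give each vertex v an independent uniform number ξ(v) ∈ [0,1]. In a bucket X that is not a core, call v a *hub* if ξ(v) ≤ m(v)/δ_X. Evaluate all edges from the hubs of X to the vertices of X. The expected number of hubs is at most K/β, which gives the stated time bound. Note that a hub of X is also a hub of every non-core descendant that contains it.

Suppose that x is offered and v is the previous accepted vertex. Let X(x,v) be the deepest bucket containing both. We accept x if and only if this bucket is a core or x is one of its hubs. This gives (b).

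*Rejections.* Let W be the path of accepted vertices and Δ the rejected mass. Let Γ be the sum of δ_{X(x,v)} over the edges (x,v) of W for which X(x,v) is not a core. Given the decomposition, the process

$$\exp\big((\Delta-2\Gamma)/(4\delta_{X_0})\big)$$

is a supermartingale. To see this, note that ξ(x) is first examined when x is offered. If acceptance is certain, the process does not increase. Otherwise put X = X(x,v), θ = m(x)/δ_X < 1 and s = δ_X/(4δ_{X₀}) ≤ 1/4. The expected factor by which the process changes is

$$(1-\theta)e^{\theta s}+\theta e^{-2s}\le 1+\theta\,(e^{s}+e^{-2s}-2)\le 1 .$$

Thus Δ ≤ 2Γ + 4λδ_{X₀} ≤ 2Γ + 4ημ, except with probability e^{−λ}. It remains to show that Γ = O(ηλμ).

*Counting visits.* From here on we consider only buckets that are not cores. For a bucket X, delete from the sequence W the vertices in the residues of the proper ancestors of X. A *run* of X is a maximal block of consecutive remaining vertices that lie in X. The *length* of a block is the cost of W between its first and last vertices.

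Let ρ(X) be the number of runs of X and ℓ(X) their total length. The part of W spanned by a run contains no vertex of another bucket on the same level. Hence the numbers ℓ(X) on each level sum to at most 3μ.

Cut the runs greedily into *pieces* of length at most w_X. Their number π(X) satisfies

$$\pi(X)\le\rho(X)+\ell(X)/w_X .$$

By (7), a piece visits the children of X in their order, apart from visits to the residue. Hence ρ(X′) ≤ π(X) for each child X′. The sum of π(X)m(X) over a level is therefore at most μ + 3μ/ω on the top level, and grows by at most 3μ/ω from each level to the next. Consequently

$$\sum_X \pi(X)\,m(X)\le 4\lambda^2\mu/\omega . \tag{8}$$

Now consider the edges (x,v) of W with X(x,v) = X. At most π(X) of them join two pieces, and at most (K + 1)π(X) join two children within a piece. Each of the others has an end in the residue of X. A residue vertex on W, unless it was the first to be offered, was accepted as a hub of X or of an ancestor. In both cases it is a hub of X.

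A fixed subset of X of mass at most t, where t ≥ τ_X, contains at most 2t/δ_X hubs, except with probability e^{−K/3}. Apply this to the shell vertices of the residue, to the thick vertices of the final Y, and to each ball of radius w_X in the final Y that has mass at most τ_X. The shells then contribute at most 4ηm(X)/δ_X hubs, and the thick vertices at most 2K.

Every other vertex of Y has an incoming or an outgoing ball of mass at most τ_X. Within one piece, those of the first kind all lie in the incoming ball of the last of them. Those of the second kind all lie in the outgoing ball of the first of them. So each piece contains at most 4K hubs of these two kinds.

It follows that X contributes O(ηm(X) + π(X)τ_X) to Γ. By (8),

$$\Gamma=O(\eta\lambda\mu+\beta\lambda^2\mu/\omega)=O(\eta\lambda\mu).$$

We have excluded O(n²) events, each of probability at most e^{−λ/8}. This proves (c). □

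### 2.6. Proof of Theorem 2.3

Let α = ε/(C₁γλ³), where C₁ is a sufficiently large constant, and let μ_i = M/2ⁱ. A *t-sample* contains each vertex v independently with probability min(1, m(v)/t). We use a hierarchy of samples, as in [16], with mass in place of cardinality.

**The algorithm.** Compute T₀ and the masses. Then, for i = 0, …, J − 1, do the following with independent random choices.

1. Draw a (μ_{i+1}/λ)-sample Z_{i+1} and an (α²μ_i/λ)-sample H_i. The vertices of Z_{i+1} ∪ H_i are the *anchors* of level i.
2. For each anchor h, let B_i(h) be the longest prefix of its list that has mass at most μ_i. Let B_i⁺(h) be this prefix together with the next entry, if there is one. Read B_i⁺(h).
3. For each anchor h, evaluate all edges from H_i ∩ B_i(h) to B_i(h). Apply Lemma 2.7 to B_i(h), with μ = μ_i and η = α²/λ.

Finally, return a minimum cost arborescence among the known edges.

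Level i has O(λM/(α²μ_i)) anchors in expectation. By (1), each reads at most 3nμ_i/M entries. The expected size of H_i ∩ B_i(h) is at most λ/α². The expected time and number of queries are therefore n(λ/α)^{O(1)}, as required.

**Lemma 2.8.** *Fix a level i, a vertex z ∈ Z_{i+1}, and a vertex a ≠ z such that U(a,z) misses r and has mass at most μ_i. Let g be the function of Section 2.4 for this pair. With probability at least 1 − n^{−8}, there are an anchor h of level i, a known walk W\* from h to z, and a vertex x ≠ h such that x = a or x ∉ B_i(h), and*

$$c(x,h)+c(W^*)\le g(W^*)+O(\alpha\mu_i).$$

**Proof.** Write μ = μ_i. We run the procedure of Lemma 2.6 in *segments*. A segment begins with an anchor h at the front of W, and initially h = z. Let W_h and A_h be the values of W and A at that moment. When x is offered, we take the first action that applies.

- *Stop* if x = a or x ∉ B_i(h).
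- *Follow* the rule of Lemma 2.7 for B_i(h) if g(A ∪ {x}) ≤ g(A_h) + αμ.
- Otherwise *seek* an anchor: reject x unless x ∈ H_i. If x ∈ H_i, accept it and begin a new segment with h = x.

Within a segment, all following comes before all seeking. Each completed segment increases g(A) by more than αμ. By (3), there are at most 1 + 1/α segments.

The segments have different anchors, so each uses a fresh instance of Lemma 2.7. The vertices accepted by that instance form a subpath of W, whose cost is at most 3μ. Hence following rejects mass O(α²μ) in a segment, except with probability n^{−10}.

The membership of x in H_i is examined only when x is offered during seeking. Then x is rejected with conditional probability at most exp(−λm(x)/(α²μ)). Hence seeking rejects mass at most α²μ in a segment, except with probability e^{−λ}. There are at most n segments, so with the stated probability the total rejected mass is Δ = O(αμ).

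Let x be the offer at which we stop, and let h be the current anchor. All vertices accepted after h were accepted by following. With Lemma 2.6(b), this gives

$$g(W)\le g(A_h)+\alpha\mu\le g(W_h)+\Delta+\alpha\mu .$$

By the triangle inequality and Lemma 2.6(a),

$$c(x,h)+c(W_h)\le g(W_h)+3\Delta+\alpha\mu. \tag{9}$$

An edge of W_h that enters the anchor of its segment is known by step 2. Any other edge added by seeking is known by step 3. So by Lemma 2.7(b), every unknown edge of W_h has both ends in a core of its segment.

Take the cores of all segments in turn. If the current walk visits a core C, replace the part between its first and last visits by the known walk of Lemma 2.7(a). By (2), the cost of the removed part is at least the resulting loss in g. Thus the cost of the walk minus its value under g grows by at most 6ηm(C). The total increase is at most (1 + 1/α)·6ηµ = O(αμ). The resulting walk W\* is known, and (9) gives the claim. □

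Put Z₀ = ∅. With probability at least 1 − 1/n, the following hold for every level i.

- The conclusion of Lemma 2.8 holds for all eligible a and z.
- The set Z_i meets every set U(a,z) and every set B_i⁺(h) of mass greater than μ_i.
- |Z_{i+1}| = O(λM/μ_i).

The first statement is a union bound, and the third is a Chernoff bound. The second concerns O(n²) sets that do not depend on the random choices. For i ≥ 1, each is missed with probability at most e^{−λ}. For i = 0 there are no such sets.

Assume that these statements hold. We grow a set R of vertices reachable from r along known edges, starting from R = {r}. For i = 0, …, J − 1 we add the vertices of Z_{i+1} one at a time. Throughout stage i we have Z_i ⊆ R.

Let z ∈ Z_{i+1} ∖ R. By Lemma 2.5, there is a ∈ R such that U(a,z) misses R. It then misses r and Z_i, so its mass is at most μ_i. Take h, W\* and x from Lemma 2.8. We claim that there is a known edge (b,h) with

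$$b\in R,\qquad c(b,h)\le\gamma\, c(x,h).$$

If x ∈ B_i(h), then x = a, and we take b = a. Otherwise B_i(h) is not the whole list. Then B_i⁺(h) has mass greater than μ_i and contains a vertex b ∈ Z_i. This vertex equals or precedes x in the list of h, which proves the claim.

Add the edge (b,h) and the walk W\* to the solution, and add the vertices of W\* to R. The sets counted by g miss the old R, so the added cost is at most

$$\gamma\,\big(F(R)-F(R\cup W^*)+O(\alpha\mu_i)\big).$$

By (1), Z_J = V, so in the end R = V. The terms in F telescope, and F({r}) ≤ OPT. The known edges therefore contain an arborescence of cost at most

$$\gamma\Big(\mathrm{OPT}+\sum_{i<J}|Z_{i+1}|\cdot O(\alpha\mu_i)\Big)=\gamma\big(\mathrm{OPT}+O(\alpha\lambda JM)\big).$$

By (1) and the choice of α, this is at most (1 + ε)γ OPT. □

## 3. Short lists and minimum spanning trees

In the setting of [2], only the k best edges entering each vertex are available. In that case we can produce a longer list, when one is needed, by evaluating and sorting all edges that enter its vertex.

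This happens rarely. A phase of Lemma 2.4 with q = J that reads s > k entries per root has at most 4n/k roots other than r. Level i of the main algorithm reads beyond position k only if 3nμ_i/M > k, and then it has O(λn/(α²k)) anchors in expectation. We obtain the following consequence of Theorem 2.1.

**Corollary 3.1.** *Let the costs satisfy the triangle inequality, and suppose that the k cheapest edges entering each vertex are given in order, where 1 ≤ k < n. For 0 < ε ≤ 1, an arborescence of cost at most (1 + ε)OPT can be found with probability at least 1 − 1/n, using an expected (n²/k)(log n/ε)^{O(1)} cost evaluations.*

When the costs are symmetric, arborescences are spanning trees oriented away from r. Theorem 2.3 then reads as follows.

**Corollary 3.2.** *In any metric space on n points with γ-sorted neighbor lists, and for 0 < ε ≤ 1, a spanning tree within a factor (1 + ε)γ of the minimum can be found with probability at least 1 − 1/n, using an expected n(γ log n/ε)^{O(1)} queries.*
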